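\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newtheorem{example}{Example}

\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\ABF}{\mathsf{ABF}}
\newcommand{\Def}{\mathsf{Def}}
\newcommand{\PS}{\mathsf{PS}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\LMP}{\mathfrak{L}_{\mathsf{MP}}}
\newcommand{\LD}{\mathfrak{L}_{\vee}}
\newcommand{\naf}{{\sim}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vu}{\mathsf{u}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\s}[1]{\mathsf{#1}}

\begin{document}

\title{Three-Valued Disjunctive Logic Programs and \\
Non-Flat Assumption-Based Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

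\begin{abstract}
Heyninck and Arieli represented the two-valued stable models of disjunctive logic programs
in assumption-based argumentation, and asked when 3-valued stable models can likewise be
matched with complete extensions. We show that this is possible for every finite propositional
program, if the framework may be non-flat and have auxiliary assumptions. A single framework
of near-linear size, over their core logic, matches the 3-valued stable, minimal 3-valued stable,
M-stable, L-stable and stable models with its complete, grounded, preferred, semi-stable and
stable extensions. Modus Ponens alone suffices for the first four of these. Conversely, every
finite framework with normal rules and Modus Ponens translates in polynomial time into a
disjunctive program, with auxiliary atoms, for which all five correspondences hold. Finally, we
determine exactly which programs can be represented by a flat framework.
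\end{abstract}

\section{Introduction}

Logic programming and assumption-based argumentation (ABA)~\cite{BDKT97} both draw
conclusions from assumptions that may later be withdrawn. For normal logic programs the two
agree on a whole family of semantics. A program induces a flat framework, that is, one in which
assumptions cannot be derived. The stable, well-founded, 3-valued stable and regular models of
the program are then given by the stable, grounded, complete and preferred extensions of the
framework, and there is also a translation in the opposite direction~\cite{BDKT97,CS17}.

For disjunctive logic programs (DLPs), Heyninck and Arieli~\cite{HA25} recovered the first of
these correspondences, by adding Resolution and Reasoning by Cases to the core logic. They
showed that their translation fails for 3-valued stable models. They also observed that such
models need not exist, whereas a flat framework always has a complete extension. This left open
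the question that we study here: \emph{when can the 3-valued stable models of a disjunctive
program be obtained as the complete extensions of an assumption-based framework?}

We answer this question for finite propositional programs and finitely many assumptions.

\begin{enumerate}
\item With non-flat frameworks, the answer is \emph{always} (Theorem~\ref{thm:main}).
A program $\pi$ with $n$ atoms has a rule-by-rule translation of size $O(\|\pi\|+n\log n)$,
over the logic of~\cite{HA25}, for which the following correspondences hold simultaneously.
\begin{center}
\begin{tabular}{ll}
\hline
models of the program & extensions of the framework \\ \hline
3-valued stable & complete \\
information-minimal 3-valued stable & grounded \\
M-stable & preferred \\
L-stable & semi-stable \\
two-valued stable & stable \\ \hline
\end{tabular}
\end{center}
The last row is the one obtained in~\cite{HA25}. The first four rows can be obtained with
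Modus Ponens as the only inference rule.

\item Conversely, every ordinary framework (normal rules and Modus Ponens), flat or not,
translates in polynomial time into a DLP with auxiliary atoms so that all five rows hold
(Theorem~\ref{thm:converse}). For the first four rows, then, disjunctive programs and ordinary
non-flat frameworks are polynomially intertranslatable.

\item With flat frameworks, over any logic and of any size, the answer is: \emph{exactly when}
every pairwise bounded set of 3-valued stable models has a least upper bound among these models,
in the information order (Theorem~\ref{thm:flat}).
\end{enumerate}

Our translation uses $7n+3$ assumptions, and we show that some programs require
$n\log_2 3-O(\log n)$. So the $n$ negated atoms cannot serve as the only assumptions. Two
variants of the translation capture regular and semi-equilibrium models
(Theorem~\ref{thm:variants}).

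\paragraph{The structure of the paper}
Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:forward} translates programs
into frameworks, and Section~\ref{sec:converse} goes the other way. Section~\ref{sec:limits}
treats flat frameworks and the lower bounds, and Section~\ref{sec:variants} the two further
semantics. Section~\ref{sec:conclusion} discusses related work and concludes.

\paragraph{Relations with previous work}
The result of~\cite{HA25} was carried over to extended programs and other non-monotonic
formalisms by Wakaki~\cite{Wa24}. Rapberger, Ulbricht and Toni~\cite{RUT24} related non-flat
ABA to non-disjunctive programs with negation in rule heads, under the stable and set-stable
semantics. These correspondences do not concern 3-valued stable models of DLPs. Janhunen et
al.~\cite{JNSSY06} encode such models as the stable models of another program, and hence,
by~\cite{HA25}, as the stable extensions of a framework. In that encoding every model, total or
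not, becomes a stable extension, and no two extensions are comparable by inclusion. The
distinctions between the rows of the table are therefore lost.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Assumption-Based Argumentation}

A \emph{logic} $\mathfrak L$ is a propositional language with a reflexive, monotonic and
transitive consequence relation $\vdash$. We use the frameworks of~\cite{HA25}, with the usual
semantics for frameworks that need not be flat~\cite{BDKT97}.

\begin{definition}
An \emph{assumption-based framework} (ABF) is a tuple $\tup{\mathfrak L,\Gamma,\Lambda,-}$.
Here $\Gamma$ is a set of formulas, $\Lambda$ is a finite nonempty set of formulas called
\emph{assumptions}, and each $\alpha\in\Lambda$ has a finite set $-\alpha$ of \emph{contraries}.
Let $\Delta\subseteq\Lambda$.
\begin{itemize}
\item $\Delta$ \emph{attacks} $\alpha$ if $\Gamma,\Delta\vdash\phi$ for some $\phi\in-\alpha$.
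It attacks a set if it attacks a member of that set. We write $\Delta^+$ for the set of
assumptions attacked by $\Delta$, and call $\Delta\cup\Delta^+$ the \emph{range} of $\Delta$.
\item $\Delta$ is \emph{conflict-free} if $\Delta\cap\Delta^+=\emptyset$, and \emph{closed} if
it contains every $\alpha\in\Lambda$ such that $\Gamma,\Delta\vdash\alpha$. The framework is
\emph{flat} if all subsets of $\Lambda$ are closed.
\item $\Delta$ \emph{defends} $\alpha$ if it attacks every closed set that attacks $\alpha$.
We write $\Def(\Delta)$ for the set of assumptions defended by $\Delta$.
\item A closed and conflict-free $\Delta$ is \emph{admissible} if $\Delta\subseteq\Def(\Delta)$,
\emph{complete} if $\Delta=\Def(\Delta)$, and \emph{stable} if its range is $\Lambda$.
\item Among the complete extensions, the $\subseteq$-minimal ones are \emph{grounded}, the
$\subseteq$-maximal ones are \emph{preferred}, and those with a $\subseteq$-maximal range are
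\emph{semi-stable}.
\end{itemize}
\end{definition}

\begin{note}
\label{note:basic}
The operator $\Def$ is monotonic, and $\Def(\Delta)$ depends only on $\Delta^+$. A closed
conflict-free set never defends an assumption that it attacks. It follows that the stable
extensions are the complete extensions with range $\Lambda$. Also, if $\Delta\subsetneq\Delta'$
and $\Delta'$ is conflict-free, then the range of $\Delta$ is properly contained in that of
$\Delta'$.
\end{note}

\subsection{Disjunctive Logic Programs}

A \emph{literal} is an atom $p$ or a negated atom $\naf p$. A \emph{disjunctive logic program}
$\pi$ is a finite set of rules
\[
(\star)\qquad q_1,\dots,q_m,\naf r_1,\dots,\naf r_h\rightarrow p_1\vee\dots\vee p_l
\qquad(m,h\ge0,\ l\ge1).
\]
It is \emph{normal} if $l=1$ in all its rules. Its set of atoms is $\A(\pi)$, and $\|\pi\|$ is
the number of occurrences of atoms in it. For a set $y$ of atoms, the reduct $\pi^y$ is obtained
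by discarding the rules with some $r_j\in y$ and erasing the negated atoms from the others. The
set $y$ is a \emph{stable model} if it is a $\subseteq$-minimal model of $\pi^y$.

A (3-valued) \emph{interpretation} $I$ maps atoms to the values $\vf<\vu<\vt$. Negation swaps
$\vt$ and $\vf$ and fixes $\vu$. We also write $I=(x,y)$, where $x$ is the set of true atoms and
$y$ the set of atoms that are not false. The atoms with value $\vt$ or $\vf$ are \emph{decided}.
They form the set $\dom(I)$, whose size is denoted $|I|$, and $I$ is \emph{total} if all atoms
are decided. The \emph{truth order} $\le_t$ compares interpretations pointwise. In the
\emph{information order}, $I\le_i J$ means that $J$ agrees with $I$ on $\dom(I)$.

\begin{definition}[\cite{Pr91,ELS97}]
For interpretations $I,K$ of $\A(\pi)$, we write $K\models\pi^I$ if every rule $(\star)$ of
$\pi$ satisfies
\[
\min\{K(q_1),\dots,K(q_m),\naf I(r_1),\dots,\naf I(r_h)\}\le\max\{K(p_1),\dots,K(p_l)\},
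\]
where $\min\emptyset=\vt$. We call $I$ a \emph{3-valued} (or partial) \emph{stable model} if it
is a $\le_t$-minimal model of $\pi^I$. The set of these models is $\PS(\pi)$. Its
$\le_i$-maximal members are \emph{M-stable}, and those with a $\subseteq$-maximal set of decided
atoms are \emph{L-stable}.
\end{definition}

Comparing both sides of the inequality with $\vt$ and with $\vu$ gives
\begin{equation}
\label{eq:levels}
(x',y')\models\pi^{(x,y)}\quad\text{iff}\quad x'\models\pi^y\ \text{ and }\ y'\models\pi^x.
\end{equation}
In particular, $(y,y)\in\PS(\pi)$ iff $y$ is a stable model.

We use two logics whose formulas are rules, negated atoms, and nonempty disjunctions of atoms.
The logic $\LD$ of~\cite{HA25} has three inference rules.
\begin{description}
\item[{[MP]}] From a rule and the literals of its body, infer its head.
\item[{[Res]}] From a disjunction and the negations of some, but not all, of its disjuncts,
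infer the disjunction of the remaining ones.
\item[{[RBC]}] From $p_1\vee\dots\vee p_l$ and, for each $i$, a derivation of a disjunction
$\psi$ that may use $p_i$ as an extra premise, infer $\psi$.
\end{description}
The logic $\LMP$ has only [MP]. In both logics, a rule or a negated atom is derivable only if it
is a premise. An ABF is \emph{ordinary} if its logic is $\LMP$, $\Gamma$ is a normal program,
and all assumptions and contraries are literals. Up to notation, these are the finite rule-based
frameworks of the ABA literature.

\section{Representation of DLP by ABA}
\label{sec:forward}

We first say what a translation is required to preserve.

\begin{definition}
\label{def:represent}
A bijection $\mu$ from the complete extensions of an ABF onto a set $\Fam$ of interpretations is
a \emph{correspondence} if, for all complete $\Delta,\Delta'$:
\begin{itemize}
\item[(C1)] $\Delta\subseteq\Delta'$ iff $\mu(\Delta)\le_i\mu(\Delta')$;
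\item[(C2)] $\Delta$ is semi-stable iff $\dom(\mu(\Delta))$ is $\subseteq$-maximal in
$\{\dom(I)\mid I\in\Fam\}$.
\end{itemize}
The correspondence is \emph{full} if, in addition:
\begin{itemize}
\item[(C3)] $\Delta$ is stable iff $\mu(\Delta)$ is total.
\end{itemize}
Suppose that $\naf p$ is an assumption for every $p\in\A(\pi)$. The \emph{reading} of a complete
extension $\Delta$ gives $p$ the value $\vf$ if $\naf p\in\Delta$, the value $\vt$ if
$\naf p\in\Delta^+$, and the value $\vu$ otherwise. The ABF \emph{(fully) represents} $\pi$ if
reading is a (full) correspondence onto $\PS(\pi)$.
\end{definition}

This is the way extensions are read in~\cite{CS17,HA25}. A representation yields the first four
rows of the table in the introduction, and a full representation yields all five.

\subsection{The Translation}

Fix a nonempty program $\pi$, and let $\A=\A(\pi)$ and $n=|\A|$. Call $K\le_t I$ a
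\emph{refutation} of $I$ if exactly one of the statements $K\ne I$ and $K\not\models\pi^I$
holds. Then $I\in\PS(\pi)$ iff $I$ has no refutation.

An extension will assert the decided part of an interpretation $I$, and an attacker will present
an interpretation $J$ together with a refutation of $J$. The extension can counterattack if $J$
contradicts one of its assertions. This only ensures that $I\le_i J$, and a refutation of such a
$J$ says nothing about $I$. We therefore make the extension commit to the number $|I|$, by
means of derived assumptions, and require the attacker to leave at least $n-|I|$ atoms
undefined. This forces $J=I$. The same use of counting underlies Berkowitz's monotone circuits
for slice functions~\cite{Be82}.

By \emph{counting rules} for $n$ input atoms we mean the following rules over fresh atoms. Take
a sorting network on these inputs, and replace each comparator with inputs $a,b$ and outputs
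$a',b'$ by the rules $a\rightarrow a'$, \ $b\rightarrow a'$ and $a,b\rightarrow b'$. Name the
outputs $E_1,\dots,E_n$ in decreasing order, and add the fact $\rightarrow E_0$. Then $E_k$ is
derivable iff at least $k$ inputs are. By~\cite{AKS83}, $O(n\log n)$ rules suffice.

\begin{definition}
\label{def:translation}
The ordinary framework $\ABF_3(\pi)=\tup{\LMP,\Gamma,\Lambda,-}$ has the following $7n+3$
assumptions:
\begin{itemize}
\item \emph{claims} $[p,v]$ and \emph{probes} $\tup{p,v}$, for $p\in\A$ and
$v\in\{\vf,\vu,\vt\}$;
\item \emph{counters} $c_0,\dots,c_n$, and two further assumptions $\s{bad}$ and $\s d$.
\end{itemize}
The claim $[p,\vf]$ is the literal $\naf p$. All other symbols introduced here are fresh atoms.
The contraries are:
\begin{gather*}
-[p,\vt]=\{[p,\vf],[p,\vu]\},\qquad -[p,\vf]=\{[p,\vt],[p,\vu]\},\\
-[p,\vu]=\{[p,\vt],[p,\vf],\s d\},\qquad -\tup{p,v}=-\s d=\{\s d,\s{ok}\},\\
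-c_k=\{\bar c_k\},\qquad -\s{bad}=\{c_0\}.
\end{gather*}
The set $\Gamma$ consists of the following rules, where $p$ ranges over $\A$, $v$ and $w$ over
the truth values, and $\theta$ over $\{\vu,\vt\}$.
\begin{itemize}
\item[(R1)] $[p,v],[p,w]\rightarrow\s{bad}$ and $\tup{p,v},\tup{p,w}\rightarrow\s{bad}$
for $v\ne w$;\\
$[p,v],\tup{p,w}\rightarrow\s{bad}$ for $v<w$.
\item[(R2)] $[p,v],\tup{p,w}\rightarrow\s{set}_p$; \quad
$(\s{set}_p)_{p\in\A}\rightarrow\s{full}$;\\
$[p,v],\tup{p,w}\rightarrow\s{less}$ for $w<v$.
\item[(R3)] $\tup{p,w}\rightarrow\s{hi}^\theta_p$ for $w\ge\theta$; \quad
$\tup{p,w}\rightarrow\s{lo}^\theta_p$ for $w<\theta$;\\
$[p,v]\rightarrow\s{neg}^\theta_p$ for $\naf v\ge\theta$.
\item[(R4)] For every rule $(\star)$ of $\pi$:
\begin{gather*}
(\s{hi}^\theta_{q_i})_{i\le m},\ (\s{neg}^\theta_{r_i})_{i\le h},\
(\s{lo}^\theta_{p_i})_{i\le l}\rightarrow\s{viol},\\
([q_i,\vt])_{i\le m},\ ([r_i,\vf])_{i\le h},\ ([p_i,\vf])_{i\le l}\rightarrow\s{bad}.
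\end{gather*}
\item[(R5)] $\s{less},\s{viol}\rightarrow\s{bad}$; \quad
$\s{full},\s{less}\rightarrow\s{obj}$; \quad $\s{full},\s{viol}\rightarrow\s{obj}$.
\item[(R6)] $[p,\vt]\rightarrow\s{dec}_p$ and $[p,\vf]\rightarrow\s{dec}_p$;\\
counting rules with inputs $\s{dec}_p$ and outputs $D_0,\dots,D_n$;\\
counting rules with inputs $[p,\vu]$ and outputs $U_0,\dots,U_n$;\\
$D_k\rightarrow c_k$ and $\s{obj},U_{n-k}\rightarrow\bar c_k$ for $0\le k\le n$;\\
$U_{n-k+1}\rightarrow\bar c_k$ for $1\le k\le n$.
\end{itemize}
The framework $\ABF_3^\vee(\pi)=\tup{\LD,\Gamma^\vee,\Lambda,-}$ has the same assumptions and
contraries. The set $\Gamma^\vee$ consists of $\Gamma$, the program $\pi$ itself, and
\begin{itemize}
\item[(R7)] $\naf p\rightarrow g_p$; \quad $p,[p,\vt]\rightarrow g_p$; \quad
$(g_p)_{p\in\A}\rightarrow\s{ok}$.
\end{itemize}
\end{definition}

Claims describe an interpretation, and probes describe a candidate refutation of it. The counter
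$c_k$ says that at least $k$ atoms are decided. An ill-formed attacker derives $\s{bad}$, and so
is attacked by every set. The self-attacking $\s d$ keeps probes and $\vu$-claims out of
extensions. In $\ABF_3^\vee(\pi)$, the atom $\s{ok}$ allows a two-valued stable model to attack
the remaining auxiliary assumptions.

\begin{note}
The translation is modular. Each rule of $\pi$ contributes the three rules in (R4), and itself
in the case of $\Gamma^\vee$. Everything else depends only on $\A$. Both frameworks have size
$O(\|\pi\|+n\log n)$.
\end{note}

We shall show that the complete extensions of both frameworks are the sets
\[
\Delta_I=\{[p,I(p)]\mid p\in\dom(I)\}\cup\{c_0,\dots,c_{|I|}\}
\]
for which $I\in\PS(\pi)$.

\begin{example}
Let $\pi=\{\naf q\rightarrow q,\ q\rightarrow r\vee s\}$, on which the translation
of~\cite{HA25} fails. Its 3-valued stable models are $(\emptyset,\{q,r\})$ and
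$(\emptyset,\{q,s\})$, and our frameworks have the complete extensions $\{\naf s,c_0,c_1\}$ and
$\{\naf r,c_0,c_1\}$. The set $\{c_0\}$, which leaves every atom undefined, is not admissible.
Indeed, adding to it the three $\vu$-claims and the probes $\tup{q,\vu}$, $\tup{r,\vu}$,
$\tup{s,\vf}$ gives a closed set that derives $\s{obj}$ and $U_3$. This set attacks $c_0$, and
$\{c_0\}$ does not attack it.
\end{example}

\subsection{Proof of Correctness}

For $\Theta\subseteq\Lambda$, let $H(\Theta)$ be the set of literals derivable from
$\Gamma\cup\Theta$ by [MP]. The only assumptions that head a rule are $\s{bad}$ and the
counters, and these occur in no rule body. The atoms in
$\A\cup\{g_p\mid p\in\A\}\cup\{\s{ok}\}$ are called \emph{outer}. Our first lemma isolates the
effect of disjunctive reasoning.

\begin{lemma}
\label{lem:outer}
Let $\Theta\subseteq\Lambda$ and $y=\{p\in\A\mid\naf p\notin\Theta\}$. In $\LD$:
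\begin{itemize}
\item[a)] A literal that is not an outer atom follows from $\Gamma^\vee\cup\Theta$ iff it is in
$H(\Theta)$.
\item[b)] If $\s{bad}\notin H(\Theta)$, then $\Gamma^\vee,\Theta\vdash\s{ok}$ iff $y$ is a
stable model of $\pi$ and $[p,\vt]\in\Theta$ for all $p\in y$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W$ consist of the atoms in $H(\Theta)\cup\A$, of those $g_p$ for which $\naf p$ or
$[p,\vt]$ is in $\Theta$, and of $\s{ok}$ in case this covers all the $g_p$. If the body of a
rule of $\Gamma^\vee$ lies in $W\cup\Theta$, then its whole head lies in $W$. By induction on
derivations, every disjunction derived from $\Gamma^\vee\cup\Theta$ and extra premises in $W$
has all its disjuncts in $W$. (For [RBC], the induction hypothesis places all the case premises
in $W$.) This proves~(a). It also shows that $\s{ok}$ is derivable only if $[p,\vt]\in\Theta$
for all $p\in y$.

For (b), we may thus assume the latter condition. Since $\s{bad}\notin H(\Theta)$, the last rule
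of (R4) gives $y\models\pi^y$.

Suppose that some $z\subsetneq y$ is a model of $\pi^y$, and pick $p_0\in y\setminus z$. Let
$W'$ consist of all atoms except $g_{p_0}$, $\s{ok}$, and those of $\A\setminus z$. Then $W'$
contains the atoms in $\Theta$, and no $p$ with $\naf p\in\Theta$. It also meets the head of
every rule of $\Gamma^\vee$ whose body lies in $W'\cup\Theta$. By induction, every disjunction
derived from $\Gamma^\vee\cup\Theta$ and extra premises in $W'$ has a disjunct in $W'$. (For
[RBC], use a case whose premise is in $W'$.) Hence $\s{ok}$ is not derivable.

Otherwise $y$ is stable. Then every $p\in y$ follows from $\pi\cup\Theta$, as shown
in~\cite{HA25}. For a direct argument, we prove $\pi,\Theta,z\vdash p$ by downward induction on
$z\subseteq y$. The case $z=y$ is trivial. A set $z\subsetneq y$ violates a rule of $\pi^y$,
whose head must meet $y$. By [MP] and [Res] we derive a disjunction of atoms of $y\setminus z$,
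and [RBC] with the induction hypothesis gives $p$. Taking $z=\emptyset$ and applying (R7), we
obtain $\s{ok}$.
\end{proof}

By Lemma~\ref{lem:outer}(a), the two frameworks have the same closed sets, and their attacks
differ only through $\s{ok}$. From now on we treat them together.

The counters in $H(\Delta_I)$ are exactly those in $\Delta_I$, and the only rule for $\s{bad}$
that can apply to $\Delta_I$ is the one in (R4). Thus
\begin{equation}
\label{eq:closed}
\text{$\Delta_I$ is closed iff no rule of $\pi$ has a true body and a false head in $I$.}
\end{equation}
When $\Delta_I$ is closed, we call $I$ \emph{certified} if $\Delta_I$ derives $\s{ok}$. This
never happens in $\ABF_3(\pi)$. By Lemma~\ref{lem:outer}(b), it happens in $\ABF_3^\vee(\pi)$
iff $I$ is a total member of $\PS(\pi)$.

\begin{lemma}
\label{lem:test}
Let $\Delta_I$ be closed and $K\le_t I$. Suppose that the claims and probes in $\Theta$ are
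exactly $[p,I(p)]$ and $\tup{p,K(p)}$, for $p\in\A$. Then $K$ is a refutation of $I$ iff
$\s{obj}\in H(\Theta)$ and $\s{bad}\notin H(\Theta)$.
\end{lemma}

\begin{proof}
By (R2), $H(\Theta)$ contains $\s{full}$, and it contains $\s{less}$ iff $K\ne I$. A rule of
$\pi^I$ fails in $K$ iff, for some $\theta\in\{\vu,\vt\}$, all the values in its body are at
least $\theta$ and all those in its head are below $\theta$. So by (R3) and (R4),
$\s{viol}\in H(\Theta)$ iff $K\not\models\pi^I$. No rule of (R1) applies, and
by~\eqref{eq:closed} neither does the last rule of (R4). The lemma now follows from (R5).
\end{proof}

\begin{lemma}
\label{lem:range}
Let $\Delta_I$ be closed, and let $N_I$ be the set of assumptions outside its range.
\begin{itemize}
\item[a)] $\Delta_I$ is conflict-free. The set $N_I$ consists of the claims on atoms outside
$\dom(I)$, the counters $c_k$ with $k>|I|$, and, unless $I$ is certified, $\s d$ and all probes.
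\item[b)] $\Def(\Delta_I)\subseteq\Delta_I$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $\Delta_I$ has no probes and no $\vu$-claims. So it derives neither $\s{obj}$ nor any
$U_j$ with $j\ge1$, and attacks no counter. It attacks $\s{bad}$, and the claims that it attacks
are the $[p,v]$ with $p\in\dom(I)$ and $v\ne I(p)$. It attacks $\s d$ and the probes if $I$ is
certified, and none of them otherwise. This gives~(a).

For (b), by Note~\ref{note:basic} it suffices to show that no member of $N_I$ is defended. If
$I$ is certified, then it is total and $N_I=\emptyset$. Otherwise, let
\[
\Theta=\{c_0,\s d\}\cup\{[p,\vu]\mid p\notin\dom(I)\}.
\]
This set derives no counter except $c_0$. It does not derive $\s{bad}$, which would require a
probe, an $\vf$-claim, or two claims on one atom. So $\Theta$ is closed, and by~(a) it is not
attacked by $\Delta_I$. Through $\s d$ and its $\vu$-claims, $\Theta$ attacks $\s d$, the probes
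and all the claims in $N_I$. For $k>|I|$ it has $n-|I|\ge n-k+1$ $\vu$-claims, so it attacks
$c_k$ as well.
\end{proof}

We can now prove the two directions of the correspondence.

\begin{proposition}
\label{prop:model-to-ext}
If $I\in\PS(\pi)$, then $\Delta_I$ is a complete extension.
\end{proposition}

\begin{proof}
The set $\Delta_I$ is closed by~\eqref{eq:closed}. By Lemma~\ref{lem:range}, it remains to show
that it defends its members. An attacker of a claim $[p,I(p)]\in\Delta_I$ contains a different
claim on $p$, which $\Delta_I$ attacks.

Suppose that a closed set $\Theta$ attacks $c_k$, where $k\le|I|$, and is not attacked by
$\Delta_I$. Then $\s{bad}\notin\Theta$, and so $\s{bad}\notin H(\Theta)$. Moreover, the claims
of $\Theta$ on $\dom(I)$ agree with $I$. Hence $\Theta$ has at most $n-|I|\le n-k$
$\vu$-claims, and $\bar c_k$ must have been derived from $\s{obj}$ and $U_{n-k}$. It follows
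that $k=|I|$ and that $[p,\vu]\in\Theta$ for every $p\notin\dom(I)$.

Since $\s{obj}$ requires $\s{full}$, the set $\Theta$ has a claim and a probe on every atom. By
(R1) these are unique, and the value of the probe is at most that of the claim. So the claims
describe $I$ and the probes describe some $K\le_t I$. By Lemma~\ref{lem:test}, $K$ is a
refutation of $I$, a contradiction.
\end{proof}

\begin{proposition}
\label{prop:ext-to-model}
If $\Delta$ is admissible, then $\Delta=\Delta_I$ for some $I\in\PS(\pi)$.
\end{proposition}

\begin{proof}
Being closed and conflict-free, $\Delta$ contains $c_0$ but neither $\s{bad}$ nor $\s d$, and
$\s{bad}\notin H(\Delta)$. It also contains no probe and no $\vu$-claim. Indeed, if $\Delta$
derives $\s{ok}$, then it attacks all probes, and by Lemma~\ref{lem:outer}(b) all $\vu$-claims.
If it does not derive $\s{ok}$, then it does not attack the closed set $\{c_0,\s d\}$, which
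attacks all probes and $\vu$-claims.

As $\Delta$ has at most one claim on each atom, its claims are those of $\Delta_I$ for some $I$.
By closure $\Delta_I\subseteq\Delta$, and $\Delta\setminus\Delta_I$ consists of counters other
than $c_0$. These occur in no rule body and are not contraries. Using Lemma~\ref{lem:outer}, we
see that $\Delta_I$ is closed and $\Delta^+=\Delta_I^+$. Lemma~\ref{lem:range}(b) gives
$\Delta\subseteq\Def(\Delta)=\Def(\Delta_I)\subseteq\Delta_I$, so $\Delta=\Delta_I$.

If $I$ is certified, then $I\in\PS(\pi)$. Otherwise, suppose that $I$ has a refutation $K$, and
let
\[
\Theta=\Delta_I\cup\{[p,\vu]\mid p\notin\dom(I)\}\cup\{\tup{p,K(p)}\mid p\in\A\}.
\]
This set derives the same counters as $\Delta_I$. By Lemma~\ref{lem:test} it is therefore
closed, and it derives $\s{obj}$. It also derives $U_{n-|I|}$, so it attacks $c_{|I|}\in\Delta$.
But $\Theta\subseteq\Delta_I\cup N_I$, so $\Delta$ does not attack $\Theta$. This contradicts
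admissibility.
\end{proof}

\begin{theorem}
\label{thm:main}
Every nonempty disjunctive logic program $\pi$ is represented by the ordinary framework
$\ABF_3(\pi)$, and is fully represented by $\ABF_3^\vee(\pi)$. In both frameworks every
admissible set is complete.
\end{theorem}

\begin{proof}
By the two propositions, the admissible sets and the complete extensions are both exactly the
sets $\Delta_I$ with $I\in\PS(\pi)$. The reading of $\Delta_I$ is $I$, and
$\Delta_I\subseteq\Delta_J$ iff $I\le_i J$. This is (C1).

Let $I,J\in\PS(\pi)$. If $I$ is certified and $\dom(I)\subseteq\dom(J)$, then $J$ is total and
so certified too. Hence Lemma~\ref{lem:range}(a) shows that $N_J\subseteq N_I$ iff
$\dom(I)\subseteq\dom(J)$, which gives (C2). In $\ABF_3^\vee(\pi)$, the same lemma shows that
$N_I=\emptyset$ iff $I$ is total, which is (C3).
\end{proof}

By the last assertion of the theorem, nothing changes if preferred extensions are defined as
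maximal admissible sets, as in~\cite{BDKT97}.

\section{Representation of ABA by DLP}
\label{sec:converse}

For the converse, we show that disjunctive programs realize every set of interpretations that
has a coNP description, in a way that respects both the information order and the sets of
decided atoms. We build programs in layers, using a known splitting property
(cf.~\cite{ELS97}).

\begin{lemma}
\label{lem:split}
Suppose that no head atom of $\pi_2$ occurs in $\pi_1$. Then $I\in\PS(\pi_1\cup\pi_2)$ iff the
restriction of $I$ to $\A(\pi_1)$ is in $\PS(\pi_1)$, and $I$ is $\le_t$-minimal among the
models of $\pi_2^I$ that agree with $I$ on $\A(\pi_1)$.
\end{lemma}

\begin{proof}
Lowering values on $\A(\pi_1)$ preserves satisfaction of $\pi_2^I$. So a smaller model of
$\pi_1^I$ would give a smaller model of $(\pi_1\cup\pi_2)^I$, and both conditions are necessary.
If both hold and $K\le_t I$ is a model of $(\pi_1\cup\pi_2)^I$, then $K$ agrees with $I$ on
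$\A(\pi_1)$ by the first condition, and everywhere by the second.
\end{proof}

Thus each layer may be evaluated with the atoms of the earlier layers treated as constants. We
call the resulting 3-valued stable models the \emph{solutions} of the layer. The next proof uses
the saturation technique of Eiter and Gottlob~\cite{EG95}, and Przymusinski's program without
3-valued stable models~\cite{Pr91}.

\begin{lemma}
\label{lem:realize}
Let $B$ be a finite nonempty set of atoms and $C$ a Boolean circuit. Let $\Fam$ be the set of
interpretations $J$ of $B$ such that $C$ accepts $(J,z)$ for all values $z$ of its other inputs.
From $B$ and $C$ one can construct in polynomial time a DLP $\rho$ such that restriction to $B$
is a bijection from $\PS(\rho)$ onto $\Fam$. Its inverse $I\mapsto\hat I$ satisfies:
\begin{itemize}
\item $I\le_i J$ iff $\hat I\le_i\hat J$;
\item $\dom(I)\subseteq\dom(J)$ iff $\dom(\hat I)\subseteq\dom(\hat J)$;
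\item $I$ is total iff $\hat I$ is total.
\end{itemize}
\end{lemma}

\begin{proof}
Let $n=|B|$. The bottom of $\rho$ consists of the rules
\[
\naf p\rightarrow p',\qquad \naf p'\rightarrow p,\qquad
p\rightarrow\s{dec}_p,\qquad p'\rightarrow\s{dec}_p\qquad(p\in B)
\]
and of counting rules with inputs $\s{dec}_p$ and outputs $D_0,\dots,D_n$. It has exactly one
solution for each interpretation $I$ of $B$. In it, $p'$ has the value $\naf I(p)$, and
$\s{dec}_p$ is true for $p\in\dom(I)$ and undefined otherwise. The comparators compute maxima
and minima. So all atoms of the counting rules take values in $\{\vu,\vt\}$, these values depend
monotonically on $\dom(I)$, and they are all $\vt$ if $I$ is total. In particular, $D_k$ is true
if $k\le|I|$ and undefined otherwise.

Code an interpretation $J$ by Boolean variables $j_{p,\vt}$ and $j_{p,\vf}$, where $j_{p,v}=1$
iff $J(p)=v$. For $0\le k\le n$, the usual clausal encoding of circuits gives a CNF $\Phi_k$
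whose satisfying assignments, restricted to these variables, are exactly the codes of the
$J\notin\Fam$ with $|J|=k$. For each $k$ we add a \emph{block} of three layers. Every block has
its own fresh atoms, and we omit their index $k$. Fix $I$ and the corresponding solution of the
bottom.

\smallskip\noindent\emph{First layer.}
Its set $S$ of new atoms consists of $w$ and of two atoms $\xi^0,\xi^1$ for every variable $\xi$
of $\Phi_k$, including all the coding variables. Its rules are
\begin{gather*}
D_k\rightarrow\xi^0\vee\xi^1,\qquad w\rightarrow\xi^0,\qquad w\rightarrow\xi^1,\qquad
\naf w\rightarrow w,\\
D_k,\,p,\,j_{p,\vt}^0\rightarrow w,\qquad D_k,\,p',\,j_{p,\vf}^0\rightarrow w\qquad(p\in B),
\end{gather*}
and $D_k,\xi_1^{e_1},\dots,\xi_r^{e_r}\rightarrow w$ for each clause of $\Phi_k$, where
$\xi_1=e_1,\dots,\xi_r=e_r$ are the values that falsify its literals.

In a solution $w$ is not false, and hence no atom of $S$ is false. Let $Q$ be the positive
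program obtained from the layer by discarding $\naf w\rightarrow w$ and the rules with a bottom
atom that is not true, and erasing the bottom atoms from the rest. The solutions are exactly the
pairs $(x,S)$ with $x$ a minimal model of $Q$. Indeed, a pair $(x',S)$ satisfies the reduct with
respect to $(x,S)$ iff $x'\models Q$, so the condition is necessary. Conversely, let $x$ be a
minimal model of $Q$, and let $(x',y')\le_t(x,S)$ satisfy the reduct. Then $x'=x$. Also
$w\in y'$, either because $w\in x$ or by the rule $\naf w\rightarrow w$. So $y'=S$.

If $k>|I|$, the only minimal model of $Q$ is $\emptyset$. Let $k\le|I|$. The set $S$ is the only
model of $Q$ that contains $w$. A model without $w$ exists iff $\Phi_k$ has a satisfying
assignment that codes some $J\ge_i I$. (Given such a model, choose for every $\xi$ an $e$ with
$\xi^e$ in the model. Given such an assignment, take the corresponding atoms.) Since
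$|J|=k\le|I|$, this happens iff $k=|I|$ and $I\notin\Fam$. There are thus three cases:
\begin{itemize}
\item[(i)] $k>|I|$. The unique solution leaves $S$ undefined, and $(D_k,w)=(\vu,\vu)$.
\item[(ii)] $k<|I|$, or $k=|I|$ and $I\in\Fam$. The unique solution makes $S$ true, and
$(D_k,w)=(\vt,\vt)$.
\item[(iii)] $k=|I|$ and $I\notin\Fam$. In every solution $(D_k,w)=(\vt,\vu)$.
\end{itemize}

\noindent\emph{Second layer.}
Its rules are $w\rightarrow a\vee b$, \ $\naf w\rightarrow b$ and $\naf D_k\rightarrow a$. The
solutions for $(a,b)$ are $(\vu,\vu)$ in case~(i), $(\vt,\vf)$ and $(\vf,\vt)$ in case~(ii), and
$(\vf,\vu)$ in case~(iii).

\smallskip\noindent\emph{Third layer.}
Its rules are $\naf a\rightarrow s_0\vee s_1\vee s_2$ and $\naf a,\naf s_{i+1}\rightarrow s_i$,
with indices modulo~$3$. If $a$ is true, the unique solution makes all the $s_i$ false. If $a$
is undefined, no body is true, so no $s_i$ is true, and the unique solution leaves all the $s_i$
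undefined. If $a$ is false there is no solution. For in a solution some $s_i$, say $s_0$, would
be true. Minimality would make $s_2$ false, hence $s_1$ would be true, and minimality would then
make $s_0$ false.

\smallskip
If $I\notin\Fam$, block $|I|$ is in case~(iii), so $I$ has no extension in $\PS(\rho)$. If
$I\in\Fam$, it has exactly one extension $\hat I$. In $\hat I$, the atoms of block $k$ are all
undefined if $k>|I|$. If $k\le|I|$ they are all decided, with values that do not depend on $I$.
Together with the description of the bottom, this gives the three listed properties.
\end{proof}

Lemma~\ref{lem:realize} does not apply directly to complete extensions, since showing that an
assumption is \emph{not} defended calls for a witness. We store canonical witnesses in the
interpretation, in a position determined by the size of the range, so that they do not disturb
the order.

\begin{theorem}
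\label{thm:converse}
From an ordinary ABF one can construct in polynomial time a DLP $\rho$, with an atom $p_\alpha$
for every assumption $\alpha$, such that there is a full correspondence $\mu$ from the complete
extensions onto $\PS(\rho)$. In $\mu(\Delta)$, the atom $p_\alpha$ is false if
$\alpha\in\Delta$, true if $\alpha\in\Delta^+$, and undefined otherwise.

The same holds for flat ABFs with finite $\Gamma$ over any fixed logic whose consequence problem
is in coNP, such as classical logic.
\end{theorem}

\begin{proof}
In both cases a deterministic polynomial-time procedure with a SAT oracle, given the framework
and $\Delta$, computes $\Delta^+$ and decides whether $\Delta$ is complete. For ordinary
frameworks, closure and attack are decidable in polynomial time, and each defence is one coNP
query. For flat frameworks, each derivability test is one query, and $\Delta$ defends $\alpha$
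iff $\Lambda\setminus\Delta^+$ does not attack $\alpha$.

Let $\omega(\Delta)$ be the bit string that lists the oracle answers of this run, each positive
answer being followed by the lexicographically least satisfying assignment of its query. We pad
it with zeros to a polynomial length $N$ that does not depend on $\Delta$. Whether a given
string is $\omega(\Delta)$ is a coNP question. One runs the procedure with the listed answers
and checks the format and the listed assignments. One then verifies that no negatively answered
query is satisfiable, and that no positively answered query has a smaller satisfying assignment.

Let $m=|\Lambda|$. Let $B$ consist of the atoms $p_\alpha$ and of \emph{registers}
$R_0,\dots,R_m$, each made of $N$ pairs of atoms. For a complete $\Delta$ whose range has size
$\ell$, define an interpretation $J_\Delta$ of $B$ as follows.
\begin{itemize}
\item The atoms $p_\alpha$ have the values given in the statement.
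\item The atoms of $R_j$ are true for $j<\ell$ and undefined for $j>\ell$.
\item $R_\ell$ spells $\omega(\Delta)$, with $1$ written as $(\vt,*)$ and $0$ as $(*,\vt)$. Here
$*$ is $\vu$ if $\ell<m$, and $\vf$ if $\ell=m$.
\end{itemize}
Let $\Fam$ be the set of these interpretations. From a candidate interpretation we can read off
$\Delta$, $\ell$ and the string in $R_\ell$. We then apply the test above, and check that the run
accepts $\Delta$ and that all values are as prescribed. So membership in $\Fam$ is in coNP,
uniformly in the framework, and a circuit as in Lemma~\ref{lem:realize} can be built in
polynomial time. By that lemma, it suffices to show that $\Delta\mapsto J_\Delta$ is a full
correspondence onto $\Fam$.

If the range of $\Delta$ is smaller than that of $\Delta'$, then every register atom decided in
$J_\Delta$ is true in both $J_\Delta$ and $J_{\Delta'}$. By Note~\ref{note:basic}, therefore,
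$\Delta\subsetneq\Delta'$ implies $J_\Delta\le_i J_{\Delta'}$. Conversely,
$J_\Delta\le_i J_{\Delta'}$ implies $\Delta\subseteq\Delta'$, by the values of the $p_\alpha$.
This gives injectivity and (C1).

The same observation shows that a proper inclusion of ranges gives
$\dom(J_\Delta)\subsetneq\dom(J_{\Delta'})$. Conversely, the latter implies inclusion of the
ranges, and this inclusion is proper because equal ranges give $|J_\Delta|=|J_{\Delta'}|$. This
proves (C2). Finally, $J_\Delta$ is total iff $\ell=m$, which is (C3).
\end{proof}

\section{Flat Frameworks and Lower Bounds}
\label{sec:limits}

The frameworks of Theorem~\ref{thm:main} are non-flat, have auxiliary assumptions, and use
disjunctive reasoning to obtain (C3). We now examine how far each of these features is needed.

\begin{definition}
Two members of a partially ordered set are \emph{compatible} if they have a common upper bound
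in it. The set is \emph{coherent} if each of its subsets of pairwise compatible elements,
including the empty subset, has a least upper bound in it.
\end{definition}

The necessity part of the next theorem adapts familiar properties of complete
extensions~\cite{Du95,DDLW15,DFW19,BRU23}. The sufficiency part shows that there is no other
obstruction.

\begin{theorem}
\label{thm:flat}
For a disjunctive logic program $\pi$, the following are equivalent:
\begin{itemize}
\item[a)] $\pi$ is represented by a flat ABF over some logic;
\item[b)] $(\PS(\pi),\le_i)$ is coherent;
\item[c)] $\pi$ is fully represented by a flat ordinary ABF (of possibly exponential size).
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (c) implies (a). For (a)$\Rightarrow$(b), by (C1) it suffices to show that the complete
extensions of a flat ABF are coherent under inclusion. Let $E$ be the union of a family of
pairwise compatible complete extensions. Then $E\subseteq\Def(E)$. If $E$ attacked a member
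$\Delta$ of the family, then $\Delta$ would attack $E$, and so would attack some member
$\Delta'$. This is impossible, as $\Delta\cup\Delta'$ lies in a conflict-free set. So $E$ is
admissible.

If a set $X$ is admissible, so is $\Def(X)$. It defends itself by monotonicity. If it attacked
itself, then $X$ would attack a member of $\Def(X)$, contrary to Note~\ref{note:basic}. Hence
the sequence $E\subseteq\Def(E)\subseteq\Def(\Def(E))\subseteq\dotsb$ reaches a complete
extension. By monotonicity, it is the least one that contains $E$.

For (b)$\Rightarrow$(c), take $\Gamma=\emptyset$, with the assumptions $\naf p$ and $e_p$ for
$p\in\A(\pi)$, and $a_M$ and $b_M$ for $M\in\PS(\pi)$. The contraries of an assumption are its
attackers in the following list:
\begin{itemize}
\item $b_M$ attacks itself, and $e_p$ attacks itself and $\naf p$;
\item $a_M$ and $b_N$ attack each other if $M\not\le_i N$;
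\item $a_M$ attacks $a_N$ if $M$ and $N$ are incompatible;
\item $a_M$ attacks $b_M$ if $M$ is $\le_i$-maximal;
\item $a_M$ attacks $e_p$ if $p\in\dom(M)$, and attacks $\naf p$ if $M(p)=\vt$.
\end{itemize}
For $L\in\PS(\pi)$, let $E_L=\{a_M\mid M\le_i L\}\cup\{\naf p\mid L(p)=\vf\}$. Inspection of the
list shows that $E_L^+=\{a_L\}^+$ and that $E_L$ is conflict-free.

The set $E_L$ defends its members. If $M\le_i L$, an attacker $b_N$ of $a_M$ has $L\not\le_i N$,
and an attacker $a_N$ has $N$ incompatible with $L$. If $L(p)=\vf$, an attacker of $\naf p$ is
either $e_p$ or some $a_N$ with $N$ incompatible with $L$. All of these are attacked by $a_L$.

It defends nothing else. By Note~\ref{note:basic}, it defends no assumption that it attacks, and
hence no self-attacking one. If $L(p)=\vu$, the attack of $e_p$ on $\naf p$ is not answered.
Let $M\not\le_i L$. If $L$ is maximal, then $a_L$ attacks $a_M$. If not, the attack of $b_L$ on
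$a_M$ is not answered. So $E_L$ is complete.

Now let $\Delta$ be any complete extension. The members of $S=\{M\mid a_M\in\Delta\}$ are
pairwise compatible, so $S$ has a least upper bound $L$. We claim that $\Delta$ defends $a_L$.
If $L\not\le_i N$, then $N$ is not an upper bound of $S$, so $\Delta$ attacks $b_N$. If $N$ is
incompatible with $L$, then $S\cup\{N\}$ has no upper bound. By coherence, $N$ is then
incompatible with a member of $S$, so $\Delta$ attacks $a_N$. Thus $a_L\in\Delta$. As $\Delta$
contains no self-attacking assumption, $\Delta^+=\{a_L\}^+=E_L^+$, and so
$\Delta=\Def(\Delta)=\Def(E_L)=E_L$.

The reading of $E_L$ is $L$, and (C1) is clear. If $L$ is not maximal, then $L$ is neither
L-stable nor total, and $E_L$ is neither semi-stable nor stable. If $L$ is maximal, the
assumptions outside the range of $E_L$ are exactly $\naf p$ and $e_p$ for $p\notin\dom(L)$.
Since every model lies below a maximal one, (C2) and (C3) follow.
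\end{proof}

\begin{note}
Coherence already fails for $\{\rightarrow p\vee q\}$, which has no least 3-valued stable model.
In fact, by Lemma~\ref{lem:realize} every finite partial order is isomorphic to
$(\PS(\rho),\le_i)$ for some DLP $\rho$. To see this, treat the elements as atoms, and associate
with each element the interpretation in which it and the elements below it are true and the
others are undefined.
\end{note}

Next, the number of assumptions in Theorem~\ref{thm:main} is optimal up to a constant factor,
and linearly many of them have to be auxiliary.

\begin{proposition}
For every $n=3m+1$ with $m\ge1$, there is a DLP with $n$ atoms such that every ABF representing
it, over any logic, has at least $(n-1)\log_2 3-2\log_2 n$ assumptions.
\end{proposition}

\begin{proof}
Take a set $P$ of $3m$ atoms and a further atom $e$. The program consists of
$\naf e\rightarrow e$, of $\rightarrow\bigvee S$ for all $S\subseteq P$ of size $2m+1$, and of
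$e\rightarrow\bigvee S$ for all $S\subseteq P$ of size $m+1$. By Lemma~\ref{lem:split}, $e$ is
undefined in every 3-valued stable model. An interpretation $(x,y)$ of $P$ then satisfies the
other rules iff $|x|\ge m$ and $|y|\ge2m$, and it is minimal iff both are equalities. So there
are $(3m)!/(m!)^3\ge3^{3m}/(3m+1)^2$ three-valued stable models. A framework has at most
$2^{|\Lambda|}$ extensions.
\end{proof}

Finally, an efficient translation into ordinary frameworks cannot be expected to satisfy (C3).

\begin{proposition}
If every nonempty DLP can be translated in polynomial time into an ordinary ABF that fully
represents it, then $\mathrm{NP}=\Sigma_2^p$.
\end{proposition}

\begin{proof}
The existence of a stable model of a DLP is $\Sigma_2^p$-complete~\cite{EG95}. The existence of
a stable extension of an ordinary ABF is in NP.
\end{proof}

\section{Beyond 3-Valued Stable Semantics}
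\label{sec:variants}

Regular and semi-equilibrium models are among the semantics whose argumentative characterization
was left for future work in~\cite{HA25}. Both are obtained by changing the notion of refutation.

\begin{definition}
Let $(x,y)$ be an interpretation in which $x$ is a minimal model of $\pi^y$. It is a
\emph{founded model} of $\pi$ if $y\models\pi^x$, and an \emph{h-minimal model} if
$y\models\pi^y$. The \emph{regular models} are the $\le_i$-maximal founded
models~\cite{YY94,ELS97}. The \emph{semi-equilibrium models} are the h-minimal models for which
$y\setminus x$ is $\subseteq$-minimal~\cite{AEFLM16}.
\end{definition}

Let $\ABF_{\s{reg}}(\pi)$ be $\ABF_3(\pi)$ with the additional rules
$[p,v],\tup{p,\vf}\rightarrow\s{bad}$ for $v\ne\vf$. Let $\ABF_{\s{seq}}(\pi)$ be obtained from
$\ABF_{\s{reg}}(\pi)$ by replacing each $\s{neg}^{\vu}_{r_i}$ in (R4) by $\s{neg}^{\vt}_{r_i}$.

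\begin{theorem}
\label{thm:variants}
For every nonempty DLP $\pi$, reading is a bijection from the preferred extensions of
$\ABF_{\s{reg}}(\pi)$ onto the regular models of $\pi$, and from the semi-stable extensions of
$\ABF_{\s{seq}}(\pi)$ onto the semi-equilibrium models of $\pi$.
\end{theorem}

\begin{proof}
Let $I=(x,y)$. In the setting of Lemma~\ref{lem:test}, the new rules derive $\s{bad}$ exactly
when $K$ is not of the form $(x',y)$. For $K=(x',y)$, by~\eqref{eq:levels}, the atom $\s{viol}$
is derived iff the following condition fails:
\[
x'\models\pi^y\text{ and }y\models\pi^x\ \text{ (in $\ABF_{\s{reg}}$)},\qquad
x'\models\pi^y\text{ and }y\models\pi^y\ \text{ (in $\ABF_{\s{seq}}$)}.
\]
Redefine a refutation of $I$ to be a pair $(x',y)$ such that either $x'=x$ and the condition
fails, or $x'\subsetneq x$ and it holds. With this definition Lemma~\ref{lem:test} remains true.
The interpretations without a refutation are the founded models in the first case, and the
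h-minimal models in the second.

The changes affect only sets that contain probes, so \eqref{eq:closed} and
Lemma~\ref{lem:range} still hold. Apart from the absence of refutations, the proofs of
Propositions~\ref{prop:model-to-ext} and~\ref{prop:ext-to-model} for $\ABF_3(\pi)$ use only one
property of the members of $\PS(\pi)$: no rule has a true body and a false head. This follows
from $x\models\pi^y$. As in Theorem~\ref{thm:main}, reading is therefore a correspondence onto
the founded models, respectively the h-minimal models. The two assertions follow from (C1) and
(C2).
\end{proof}

\section{Related Work and Conclusion}
\label{sec:conclusion}

The correspondence between 3-valued stable models and complete extensions extends from normal to
disjunctive programs once flat frameworks are replaced by non-flat ones with auxiliary
assumptions. It holds in both directions, and flatness can be kept exactly for the programs
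whose 3-valued stable models are coherent.

Earlier argumentative treatments of partial semantics for DLPs use other notions of framework or
of model. Bochman~\cite{Bo03} lets sets of arguments attack sets of arguments. He characterizes,
by pairs of such sets, a modification of Przymusinski's semantics that satisfies partial
deduction. Wang~\cite{Wang00} takes disjunctions of negated atoms as assumptions, and You, Yuan
and Goebel~\cite{YYG00} develop an abductive semantics. Theorem~\ref{thm:main} leaves both
Przymusinski's models and the ABA semantics unchanged.

Non-flat ABA is known to be computationally harder than flat ABA~\cite{CHT21}, and algorithms
for it have been built on answer set solvers~\cite{LRTUW24}. Our use of closure to make an
attacker choose consistent values is in the spirit of those hardness results. Complexity
classifications give reductions between decision problems. Theorems~\ref{thm:main}
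and~\ref{thm:converse} give, in addition, an order isomorphism between models and extensions,
which is why one translation serves several semantics at once. The sets of extensions that flat
ABA and related formalisms can realize are studied in~\cite{DDLW15,DFW19,BRU23}.
Theorem~\ref{thm:flat} concerns a different requirement: auxiliary assumptions are allowed,
while the 3-valued readings, their order, and the stable and semi-stable extensions are
prescribed.

Two questions remain. The flat frameworks of Theorem~\ref{thm:flat} may be exponentially large,
and it would be useful to know which classes of coherent programs have small ones. We have also
not treated the stationary semantics or the various disjunctive well-founded semantics mentioned
in~\cite{HA25}.

\end{document}
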